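# A Trust Region Algorithm for Arbitrary Lipschitz Functions and the Cost of Dini Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a trust region algorithm for an arbitrary $L$-Lipschitz function, bounded below on a closed convex set in $R^n$, $n\ge2$. It uses function values only and needs no iteration function. For fixed $n$ and $0<\varepsilon\le L$, it comes within distance $\delta$ of an $\varepsilon$-Dini stationary point after $O((L/\varepsilon)^{n-1}\log^{(n+1)/2}(G/\varepsilon\delta))$ evaluations, where $G$ bounds the initial optimality gap. The exponent $n-1$ is optimal, even for randomized algorithms with any local oracle. For deterministic algorithms in the plane and fixed $\varepsilon\le L/20$, the exponent $3/2$ of the logarithm is also optimal as $\delta\to0$. Hence, for such $\varepsilon$ and $n\ge2$, no deterministic method converges linearly, uniformly over this class of problems.

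*Key words:* Trust region method, Lipschitz function, Dini stationary point, Oracle complexity, Lower bound.

## 1. Introduction

Trust region methods for the nonsmooth problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1}$$

with $\Omega\subset R^n$ closed and convex, go back to Y. Yuan [1] for composite functions. L. Qi and J. Sun [2] treated locally Lipschitz functions on $R^n$, J.M. Martínez and A.C. Moretti [3] added linear constraints, and Y. Yang and D. Li [4] considered general $\Omega$.

The aim in [4] is a Dini stationary point, that is, a point where the upper Dini derivative is nonnegative in every feasible direction. The analysis gives no rate. It also presupposes an *iteration function*, a first order model of $f$ subject to several axioms. R. Poliquin and L. Qi [5] showed that axioms of this kind force a form of regularity on $f$. It is therefore natural to ask whether Dini stationarity can be approached for every Lipschitz function, and at what cost.

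Most complexity results for Lipschitz functions concern the weaker Goldstein stationarity (see [6]–[8]). For the task of getting near a point with a small Clarke subgradient, G. Kornowski and O. Shamir [9] proved a lower bound exponential in $n$. In fixed dimension, S.A. Vavasis [10], S. Bubeck and D. Mikulincer [11], and A. Hollender and M. Zampetakis [12] located stationary points of smooth functions by trapping them in shrinking boxes. On the real line, Fibonacci search [13] does this at a linear rate. We know of no earlier bound polylogarithmic in $1/\delta$ for Lipschitz functions with $n\ge2$.

In this paper, let $f$ be $L$-Lipschitz with $f(x_0)-\inf_\Omega f\le G$. We count the oracle calls needed to come within $\delta$ of an $\varepsilon$-Dini stationary point, and prove the following for $n\ge 2$.

* For $\varepsilon\le L$ and $\delta\le G/\varepsilon$, at most $C_n(L/\varepsilon)^{n-1}\ln^{(n+1)/2}(5G/\varepsilon\delta)$ function values suffice, on any $\Omega$ (Theorem 1). With other parameters, the iterates converge to an $\varepsilon$-Dini stationary point (Theorem 2).
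* For $\varepsilon<L/9$ and $\delta\le G/(32\varepsilon)$, every randomized algorithm needs $(L/9\varepsilon)^{n-1}$ calls in the worst case (Theorem 3).
* For $\varepsilon\le L/20$ and $\delta$ small, every deterministic algorithm needs $c\,(L/\varepsilon)(\Lambda/\ln(\Lambda L/\varepsilon))^{3/2}$ calls in the worst case, where $\Lambda=\ln(G/L\delta)$ (Theorem 4).

In the plane, the first and third bounds differ only by a factor of order $\ln^{3/2}(\Lambda L/\varepsilon)$.

The algorithm builds on the traps of [11, 12] and on the perturbations used in variational principles [14, 15]. A direct adaptation of [12] would give the power $n$ of the logarithm. The power $(n+1)/2$ comes from a new device, a penalty cone with a moving vertex, which confines fine sampling to a thin tube. The function in Theorem 3 adapts the hidden channel of [9]. Lemma 3 is in the tradition of adversary arguments for local search on graphs [16].

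Section 2 states the algorithm and its assumptions, and Section 3 analyses it. Sections 4 and 5 prove the two lower bounds.

## 2. Algorithm and Basic Assumptions

The norm is Euclidean, $B(x,r)$ is the closed ball, and $n\ge2$. The symbol $C_n$ denotes constants depending only on $n$. We write

$$f^+(x;d)=\limsup_{t\downarrow0}\frac{f(x+td)-f(x)}t .$$

**Definition 1.** *A point $y\in\Omega$ is $\varepsilon$-Dini stationary if $f^+(y;d)\ge-\varepsilon\|d\|$ whenever $y+d\in\Omega$. A point within distance $\delta$ of such a point is a $(\delta,\varepsilon)$-solution of (1).*

Only oracle calls are counted. The set $\Omega$ is known, and geometric computations with it are free.

Fix $x_0\in\Omega$ and $\Delta_0>0$, and put $T_0=\Omega\cap B(x_0,\Delta_0)$. We assume the following.

**A1.** $f$ is $L$-Lipschitz on $T_0$, and $0<\varepsilon\le L$.

**A2.** $f(z)>f(x_0)-\varepsilon\Delta_0/4$ for all $z\in\Omega$ with $\|z-x_0\|=\Delta_0$.

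If the level set of $x_0$ is bounded, as in [4], then A2 holds for all large $\Delta_0$. If $f(x_0)-\inf_\Omega f\le G$, it holds for $\Delta_0=5G/\varepsilon$.

Let $\sigma=\varepsilon/4$, $\lambda=8\sqrt n$ and $\Delta_k=2^{-k}\Delta_0$. Choose numbers $\eta_k>0$ whose sum over the iterations performed is at most $\sigma$. Choose $c_0\in R^n$ with $\|c_0-x_0\|=\lambda\Delta_0$. Iteration $k$ uses the merit function

$$F_k(z;c)=f(z)+\sigma\|z-c\|+2\sigma\|z-x_0\|+\sum_{j<k}\eta_j\|z-x_{j+1}\|. \tag{2}$$

The difference $F_k-f$ is $\varepsilon$-Lipschitz in $z$, so $F_k$ is $2L$-Lipschitz on $T_0$. The trust region is a compact convex set $T_k$.

**Algorithm 1.** For $k=0,1,\dots$

**Step 0.** Set $y=x_k$, $c=c_k$ and $h=\Delta_k/(4\sqrt n)$. Choose an orthonormal basis $u_1,\dots,u_n$ with $u_j^T(x_k-c_k)=\|x_k-c_k\|/\sqrt n$ for all $j$. Let

$$\Sigma=\{z\in T_k:\ u_j^T(z-x_k)\in hZ\text{ for some }j\}.$$

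**Step 1.** Let $\xi_i=4^i\eta_kh/2$, and let $I$ be the least positive integer with $\xi_I\ge2L\Delta_k$. For $i=I,I-1,\dots,1$:

(a) Move $c$ towards $y$ by the distance $b_i=2^{-i}\Delta_k$.

(b) Consider the points of $\Sigma$ whose distance from the line through $c$ and $y$ is at most

$$\rho_i=(\lambda+3)\Delta_k\sqrt{2\xi_i/(\sigma b_i)}.$$

Choose a maximal subset of them with mutual distances at least $\xi_{i-1}/(2L)$, and evaluate $f$ on it.

(c) Replace $y$ by a minimizer of $F_k(\cdot\,;c)$ over this subset together with $y$.

**Step 2.** Set $x_{k+1}=y$. Let $c_{k+1}$ be the point of the segment $[c,y]$ at distance $\lambda\Delta_{k+1}$ from $y$. With $l_j=\lfloor u_j^T(y-x_k)/h\rfloor$, set

$$T_{k+1}=\{z\in T_k:\ (l_j-1)h\le u_j^T(z-x_k)\le(l_j+2)h,\ j=1,\dots,n\}.$$

Each face of the box in Step 2 lies in a hyperplane at distance between $h$ and $2h$ from $y$. By induction,

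$$x_k\in T_k\subset B(x_k,\Delta_k),\qquad\|x_k-c_k\|=\lambda\Delta_k .$$

During Step 1 the vertex $c$ moves by less than $\Delta_k$ in total. Hence

$$(\lambda-2)\Delta_k\le\|z-c\|\le(\lambda+2)\Delta_k\qquad(z\in T_k), \tag{3}$$

and all moves of the vertex are well defined.

**Lemma 1.** *Under A1, Step 1 ends with*

$$F_k(y;c)\le\min_{z\in\Sigma}F_k(z;c)+\eta_kh/2, \tag{4}$$

*and it uses at most $C_n(L^2/(\varepsilon\eta_k))^{(n-1)/2}$ evaluations.*

*Proof.* Suppose that $c$ moves towards $y$ by the distance $b$, in the unit direction $e$, and arrives at $c'$. Up to a constant, this adds to the merit function the term

$$\omega(z)=\sigma\big(\|z-c'\|+b-\|z-c\|\big).$$

We have $\omega\ge0$ and $\omega(y)=0$.

Let $r=\|z-c'\|$ and $a=e^T(z-c')$, and let $\rho=\sqrt{r^2-a^2}$ be the distance of $z$ from the line. Then $\|z-c\|^2=(r+b)^2-2b(r-a)$ and $r-a\ge\rho^2/(2r)$. For $z\in T_k$ and $b\le\Delta_k$, (3) gives

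$$\omega(z)\ge\frac{\sigma b(r-a)}{r+b}\ge\frac{\sigma b\rho^2}{2(\lambda+3)^2\Delta_k^2}. \tag{5}$$

We claim that before pass $i$ the point $y\in\Sigma$ minimizes the merit function on $\Sigma$ up to the error $\xi_i$. This holds for $i=I$ by the Lipschitz bound. Assume it for $i$, and let $z^*$ minimize the merit function on $\Sigma$ after move (a). Comparing $z^*$ with $y$ gives $\omega(z^*)\le\xi_i$. By (5), $z^*$ is within $\rho_i$ of the line. So some evaluated point is within $\xi_{i-1}/(2L)$ of $z^*$, and the error after (c) is at most $\xi_{i-1}$. This proves the claim and (4).

It remains to count. At most $n(8\sqrt n+1)$ grid hyperplanes meet $T_k$. The vector $y-c$ differs from $x_k-c_k$ by at most $2\Delta_k$, so

$$u_j^Te\ge\frac{\lambda/\sqrt n-2}{\lambda+2}\ge\frac1{2\sqrt n}.$$

Each grid hyperplane therefore meets the tube in (b) inside an $(n-1)$-dimensional ball of radius $2\sqrt n\rho_i$. Pass $i$ thus needs at most

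$$C_n\Big(1+\frac{L\rho_i}{\xi_{i-1}}\Big)^{n-1}\le C_n\Big(1+\frac{2^{-i/2}L}{\sqrt{\varepsilon\eta_k}}\Big)^{n-1}$$

evaluations. Sum over $i$, and use $I\le C_n\sqrt{L/\eta_k}\le C_nL/\sqrt{\varepsilon\eta_k}$. ∎

## 3. Convergence Analysis

Write $F_k=F_k(\cdot\,;c_k)$, and let $\partial T_k$ be the boundary of $T_k$ relative to $\Omega$. Put

$$S_k=\{z\in T_0:\ F_k(z)\le F_k(x_k)\}.$$

**Lemma 2.** *Under A1 and A2, $S_{k+1}\subset S_k$ and $S_k\cap\partial T_k=\emptyset$ for every $k$.*

*Proof.* The algorithm changes the merit function and the point $y$ in only two ways. It adds a function that is minimized at $y$, or it replaces $y$ by a point whose merit is no larger. Neither change enlarges the set of points with merit at most that of $y$. Hence $S_{k+1}\subset S_k$.

For $z\in\partial T_0$, A2 gives $F_0(z)-F_0(x_0)\ge f(z)-f(x_0)+\sigma\Delta_0>0$.

Now assume $S_k\cap\partial T_k=\emptyset$, and let $z\in\partial T_{k+1}$. If $z\in\partial T_k$, then $z\notin S_k$, so $z\notin S_{k+1}$. Otherwise $z$ lies on a face of the box in Step 2, so $z\in\Sigma$ and $\|z-x_{k+1}\|\ge h$. The last move of the vertex adds a function minimized at $x_{k+1}$. So (2) and (4) give

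$$F_{k+1}(z)-F_{k+1}(x_{k+1})\ge-\eta_kh/2+\eta_kh>0 .\qquad∎$$

**Theorem 1.** *Assume A1 and A2, and let $0<\delta<\Delta_0$. Run $k=\lceil\log_2(\Delta_0/\delta)\rceil$ iterations with $\eta_j=\sigma/k$. This takes at most*

$$C_n\,(L/\varepsilon)^{n-1}\,k^{(n+1)/2}$$

*evaluations. There is a point $y^*\in\Omega\cap B(x_k,\delta)$ such that*

$$f(z)\ge f(y^*)-\varepsilon\|z-y^*\|\quad\text{for all }z\in\Omega\text{ near }y^*. \tag{6}$$

*In particular, $x_k$ is a $(\delta,\varepsilon)$-solution.*

*Proof.* The count follows from Lemma 1. Let $y^*$ minimize $F_k$ on $T_k\subset B(x_k,\delta)$. Then $y^*\in S_k$, so $y^*\notin\partial T_k$ by Lemma 2. Hence $y^*$ is a local minimizer of $F_k$ on $\Omega$. Since $F_k-f$ is $\varepsilon$-Lipschitz, (6) follows. ∎

**Theorem 2.** *Assume A1 and A2, and let $\eta_k=\sigma/(3(k+2)\ln^2(k+2))$. Then $\{x_k\}$ converges to an $\varepsilon$-Dini stationary point $x^*$, and $\|x_k-x^*\|\le2^{-k}\Delta_0$. The first $k\ge1$ iterations take at most $C_n(L/\varepsilon)^{n-1}k^{(n+1)/2}\ln^{n-1}(k+1)$ evaluations.*

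*Proof.* We have $\sum\eta_k\le\sigma$, and Lemma 1 gives the count. The nested compact sets $T_k$ have a single common point $x^*$, which satisfies the stated estimate. Since $x_j\in S_k$ for $j\ge k$ and $S_k$ is closed, $x^*\in S_k$.

Let $d\ne0$ and $x^*+d\in\Omega$. For large $k$, the segment $[x^*,x^*+d]$ leaves $T_k$ at a point $x^*+t_kd\in\partial T_k$, and $t_k\to0$. By Lemma 2,

$$F_k(x^*+t_kd)>F_k(x_k)\ge F_k(x^*).$$

Thus $t_k>0$ and $f(x^*+t_kd)-f(x^*)\ge-\varepsilon t_k\|d\|$. Hence $f^+(x^*;d)\ge-\varepsilon\|d\|$. ∎

## 4. A Lower Bound in the Tolerance

From now on $\Omega=R^n$ and $x_0=0$. Let $\mathcal F(L,G)$ be the class of $L$-Lipschitz functions with $f(0)-\inf f\le G$.

**Definition 2.** *An oracle is local if its answers at $x$ agree for any two functions that coincide near $x$.*

Such an oracle may return the value, all directional derivatives and the Clarke subdifferential. We may assume that it returns the germ of $f$ at $x$.

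Define the slope

$$\operatorname{sl}(f,x)=\sup_{\|d\|=1}\big(-f^+(x;d)\big).$$

Then $x$ is $\varepsilon$-Dini stationary exactly when $\operatorname{sl}(f,x)\le\varepsilon$. Both lower bounds use the following fact:

$$f\le H\text{ near }x\text{ and }f(x)=H(x)\quad\Longrightarrow\quad\operatorname{sl}(f,x)\ge\operatorname{sl}(H,x). \tag{7}$$

**Theorem 3.** *Let $n\ge2$, $0<\varepsilon<L/9$ and $0<\delta\le G/(32\varepsilon)$. Suppose that a randomized algorithm makes at most $N$ calls to a local oracle and, for each $f\in\mathcal F(L,G)$, returns a $(\delta,\varepsilon)$-solution with probability at least $2/3$. Then $N\ge(L/9\varepsilon)^{n-1}$.*

*Proof.* We may take $L=1$. Let $R=G/(4\varepsilon)$. We first build a function whose minimizer the algorithm almost surely never queries.

For $c\in(0,R/2)$, choose a continuous function $b$ on $R$ with $b(c)=0$ and the following properties. Away from $c$ it is locally piecewise affine with rational coefficients. Its slopes lie in $[-4\varepsilon,-2\varepsilon]$ to the left of $c$, and in $[2\varepsilon,4\varepsilon]$ to the right. To obtain $b$, interpolate sufficiently close rational approximations of $3\varepsilon|t-c|$ at rational nodes that accumulate only at $c$. Put

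$$f_0(x)=b(x_1)+2\varepsilon\|(x_2,\dots,x_n)\|,\qquad z=(c,0,\dots,0).$$

Then $f_0$ is $5\varepsilon$-Lipschitz, $f_0(z)=0$, and $\operatorname{sl}(f_0,x)\ge2\varepsilon$ for $x\ne z$.

If $x_1\ne c$, the germ of $f_0$ at $x$ is encoded by four rational numbers. So, until a query has first coordinate $c$, each query is a function of the random seed and a finite list of rationals. This gives a countable family of random points, independent of the choice of $c$. Their first coordinates have only countably many atoms in all, and we choose $c$ to be none of these. Then, almost surely, the run on $f_0$ never queries $z$.

For a unit vector $\theta$, let

$$W_\theta(x)=\min_{0\le t\le R}\big(\|x-z-t\theta\|-2\varepsilon t\big),\qquad f_\theta=\min\{f_0,W_\theta\}.$$

Then $f_\theta\in\mathcal F(1,G)$. At any $x\ne z+R\theta$, the function $W_\theta$ has slope at least $2\varepsilon$: take a minimizing $t$ and move towards $z+t\theta$, or along $\theta$ if $x=z+t\theta$. Also $W_\theta(z)=f_0(z)=0$. By (7), no point other than $z+R\theta$ is $\varepsilon$-Dini stationary for $f_\theta$.

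Suppose that $W_\theta(x)\le f_0(x)$ and $\rho=\|x-z\|>0$. For a minimizing $t$ we have $\|x-z-t\theta\|\le5\varepsilon\rho+2\varepsilon t$. This gives first $t\le2\rho$ and then $\|x-z-t\theta\|\le9\varepsilon\rho$. So $\theta$ makes an acute angle with $x-z$ whose sine is at most $9\varepsilon$. A spherical cap of angular radius $\phi\le\pi/2$ has normalized measure at most $\frac12\sin^{n-1}\phi$.

Now choose $\theta$ uniformly at random. Except with probability at most $\frac12N(9\varepsilon)^{n-1}$, the runs on $f_\theta$ and $f_0$ coincide. The output of the run on $f_0$ is independent of $\theta$. Since $\delta\le R/8$, it lies within $\delta$ of $z+R\theta$ with probability at most $1/8$. Therefore

$$\tfrac23\le\tfrac12N(9\varepsilon)^{n-1}+\tfrac18,$$

which proves the theorem. ∎

For $\delta=G/(32\varepsilon)$, Theorem 1 needs only eight iterations. In this case both the deterministic and the randomized complexity have exact order $(L/\varepsilon)^{n-1}$ for fixed $n$.

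## 5. A Lower Bound in the Distance

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $0<\varepsilon\le L/20$ and $\Lambda=\ln(G/L\delta)\ge1$, and suppose that $\Lambda\ge C\ln(\Lambda L/\varepsilon)$. Then every deterministic algorithm with a local oracle that returns a $(\delta,\varepsilon)$-solution for all $f\in\mathcal F(L,G)$ makes, for some such $f$, at least*

$$c\,\frac L\varepsilon\left(\frac{\Lambda}{\ln(\Lambda L/\varepsilon)}\right)^{3/2}$$

*calls.*

We build the function at $J$ different scales. At each scale, a network of shallow grooves raises the slope near the queries by about $\varepsilon/J$. To prevent this at one scale, the algorithm must spend about $\sqrt J\,L/\varepsilon$ queries there. It must do so at half of the scales.

We start with the rule that routes the grooves. The *successors* of a vertex $(t,z)\in Z^2$ are $(t+1,z-1)$, $(t+1,z)$ and $(t+1,z+1)$. A *path* is an infinite sequence of vertices, each a successor of the one before. We write $t(q)$ for the first coordinate of $q$.

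**Lemma 3.** *One can assign to every finite list $P$ of vertices a function $u_P:Z^2\to Z$ with these properties.*

*(a) Every vertex has a successor at which $u_P$ is strictly larger.*

*(b) If $P'$ extends $P$, then $u_{P'}=u_P$ on $P$.*

*(c) Let $P$ have $V$ distinct vertices, and let $q\in P$. If $\nu$ of them lie within maximum-norm distance $2V$ of $q$, then $|u_P(q)|\le2\nu$.*

*Proof.* Call a closed axis-parallel square of side $2T$, $T\ge1$, *dense* if it contains at least $2T$ vertices of $P$. We need the following observation.

(∗) Let $O'\subset O\subset P$ and $p\notin O$. Suppose that some path from $p$ avoids $O'$, but none avoids $O$. Then $p$ and some vertex of $O\setminus O'$ lie in a common dense square.

To see this, let $R_i$ be the set of vertices reached from $p$ in $i$ steps without meeting $O$. By König's lemma, there is a first $T$ with $R_T=\emptyset$. A nonempty set $R_i$ has at least $|R_i|+2$ successors, and those not in $R_{i+1}$ belong to $O$. Summing over $i<T$ shows that the square of side $2T$ centred at $p$ contains more than $2T$ vertices of $O$. The path that avoids $O'$ meets $O$ within $T$ steps, which proves (∗).

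We now give integer labels $a(q)$ to the vertices of $P$ in order, skipping repetitions. We maintain the following condition: from each labelled vertex $p$ there is an *admissible* path, meaning one on which all labels are at least $a(p)$. For a new vertex $q$, use the label $-t(q)$ if it preserves this condition. Otherwise there are two cases.

*Case 1: the label $-t(q)$ leaves some old vertex without an admissible path.* Take such a vertex $p$ with the largest label, and set $a(q)=a(p)$. Every admissible path from $p$ passes through $q$, so $q$ inherits one. Old vertices with labels at most $a(p)$ keep their paths. Those with larger labels have admissible paths that avoid $q$, by the choice of $p$. Apply (∗) to $p$, with $O'$ the old vertices of label less than $a(p)$ and $O=O'\cup\{q\}$. It puts $p$ and $q$ in a common dense square.

*Case 2: only $q$ is left without an admissible path.* Let $a(q)$ be the largest integer $b$ such that some path from $q$ meets no old label less than $b$. An admissible path from a vertex with a larger label cannot pass through $q$, by the maximality of $b$. So the condition is preserved. Apply (∗) to $q$, with $O'$ and $O$ the old vertices of label less than $b$ and at most $b$, respectively. It puts $q$ in a common dense square with an old vertex of label $b$.

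It follows that each $q\in P$ has $a(q)=-t(q_0)$, where either $q_0=q$ or $q_0$ is joined to $q$ by a chain of intersecting dense squares. In the latter case, let $U$ be the union of the chain. Its projection on either axis is an interval. A minimal subfamily of squares whose projections cover this interval covers each of its points at most twice. So the interval has length at most $2|P\cap U|\le2V$. Hence $U$ lies within maximum-norm distance $2V$ of $q$, so $|P\cap U|\le\nu$ and $|t(q)-t(q_0)|\le2\nu$.

Finally, for any vertex $x$, let $a(x)$ be the maximum, over paths from $x$, of the least label on the path. A path without labels counts as having the largest label used, or $0$ if $P$ is empty. This extends the labelling, and each vertex has a successor at which $a$ is no smaller. The function $u_P=a+t$ satisfies (a)–(c). ∎

Fix an integer $J\ge2$ and a number $0<s\le1$. Put

$$\alpha=\frac1{2\sqrt J},\qquad\gamma=\frac{2s}J,\qquad\kappa=\frac s{4J},\qquad K=\Big\lceil\frac{70}{\kappa^2}\Big\rceil,$$

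$$m=\Big\lfloor\frac\alpha\gamma\Big\rfloor,\qquad M=\Big\lfloor\frac m{2560}\Big\rfloor,\qquad N=\Big\lfloor\frac{JM}2\Big\rfloor .$$

Assume $M\ge1$. Below, $Q$ is a list of at most $N$ points of $R^2$, and extensions of $Q$ obey the same bound.

Let $n_Q(r)$ be the number of half-open squares of the grid $rZ^2$ that meet $Q$. Define $\chi_Q(r)=1$ if $n_Q(r)-n_Q(Kr)\le M$, and $\chi_Q(r)=0$ otherwise.

**Lemma 4.** *Let $g\in R^2$, $\|g\|<s$ and $r>0$. One can assign to every $Q$ a function $F:R^2\to R$ and a map $p:R^2\to R^2$ with these properties.*

*(a) For all $x,x'$, we have $|F(x)-g^Tx|\le3r$, $\|p(x)\|\le4$ and*

$$F(x')\le F(x)+p(x)^T(x'-x)+\|x'-x\|^2/(2r). \tag{8}$$

*In particular, $F$ is $4$-Lipschitz.*

*(b) Extending $Q$ does not change $F$ or $p$ within distance $2r$ of $Q$.*

*(c) Within distance $2r$ of $Q$, we have $\|p(x)\|\ge\|g\|+\gamma\chi_Q(r)-\kappa$.*

*Proof.* By scaling, take $r=1$. Choose orthonormal coordinates in which $g=(-\|g\|,0)$, and place the vertex $(t,z)$ at $(t/\alpha,z)$. An *edge* is the segment from a vertex to one of its successors.

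For each $q\in Q$ in turn, append to $P$, in a fixed order, the vertices with

$$|t-\alpha q_1|\le4,\qquad|z-q_2|\le7 .$$

There are at most $135$ of them. They include both ends of every edge that passes within distance $6$ of $q$.

Call an edge *good* if $u_P$ increases strictly along it. By Lemma 3(a), a good edge starts at every vertex. At each vertex put

$$w=\frac\gamma\alpha\max\{-m,\min\{m,u_P\}\},$$

so that $|w|\le1$. Let $w_E$ be the linear interpolation of $w$ on a good edge $E$, and define

$$F(x)=\min_{E\text{ good}}\ \min_{y\in E}\Big(g^Ty-w_E(y)+\tfrac12\|x-y\|^2\Big). \tag{9}$$

Some good edge has a point $y$ with $y_1=x_1$ and $|y_2-x_2|\le3/2$. Hence $F(x)\le g^Tx+17/8$. On the other hand, a term of (9) with $\|x-y\|=\rho$ is at least $g^Tx-1-\rho+\rho^2/2$. Thus $|F(x)-g^Tx|\le3$, and every minimizing $y$ has $\|x-y\|<4$.

Let $p(x)=x-y$ for the lexicographically first minimizing $y$. Using the same $E$ and $y$ at $x'$ gives (8). The Lipschitz bound follows from (8) by subdividing segments. This proves (a).

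If $x$ is within $2$ of $Q$, only edges with both ends in $P$ can contribute to (9). So (b) follows from Lemma 3(b).

For (c), we first show that $\chi_Q(1)=1$ implies $|u_P|\le m$ on $P$. We have $V\le135N$, and hence $4V+11\le Jm$. Fix a vertex of $P$. The vertices of $P$ within maximum-norm distance $2V$ of it come from queries whose Euclidean distance from it is at most

$$(4V+11)/\alpha\le J/\gamma<K/2 .$$

These queries lie in at most four grid squares of side $K$. Since $\chi_Q(1)=1$, each of those contains at most $M+1$ unit squares that meet $Q$. The queries in one unit square contribute at most $160$ vertices. By Lemma 3(c),

$$|u_P|\le2\cdot4\cdot160\,(M+1)\le2560M\le m\quad\text{on }P.$$

Now let $x$ be within $2$ of $Q$, and let $(E,y)$ attain (9) with $p(x)=x-y$. If $y$ is the last point of $E$, replace $E$ by a good edge starting at $y$. Both ends of $E$ belong to $P$.

Along $E$, the function $g^Ty-w_E(y)$ decreases by at least $(\|g\|+\gamma\chi_Q(1))/\alpha$. The length of $E$ is at most $\sqrt{1+\alpha^2}/\alpha$. Moving $y$ forward along $E$ cannot decrease the expression in (9). Therefore

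$$\|x-y\|\ge\frac{\|g\|+\gamma\chi_Q(1)}{\sqrt{1+\alpha^2}}\ge\|g\|+\gamma\chi_Q(1)-s\alpha^2 .$$

Since $s\alpha^2=\kappa$, this proves (c). ∎

The next lemma combines the scales. It replaces each tangent plane of $F$ by a function built at the smaller scales.

**Lemma 5.** *Let $0\le j\le J$ and $\|g\|\le4$. One can assign to every $Q$ a function $f_{j,g}:R^2\to R$ with these properties.*

*(a) $f_{j,g}$ is $(4+j\kappa)$-Lipschitz, and $|f_{j,g}(x)-g^Tx|\le4K^j$.*

*(b) Extending $Q$ does not change $f_{j,g}$ within distance $1$ of $Q$.*

*(c) Within distance $1$ of $Q$,*

$$\operatorname{sl}(f_{j,g},x)\ge\min\Big\{s,\ \|g\|+\gamma\sum_{i=1}^j\chi_Q(K^i)\Big\}-2j\kappa .$$

*Proof.* If $j=0$ or $\|g\|\ge s$, take $f_{j,g}(x)=g^Tx$. Otherwise we use induction on $j$. Let $r=K^j$ and $r'=K^{j-1}$, and take $F$ and $p$ from Lemma 4. For $a\in r'Z^2$, put

$$H_a(x)=F(a)-p(a)^Ta+f_{j-1,p(a)}(x)+\kappa\|x-a\|.$$

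Define

$$f_{j,g}(x)=\min\{H_a(x):\ a\in r'Z^2,\ \|x-a\|\le\kappa r\}. \tag{10}$$

By (8) and the induction hypothesis, every term in (10) satisfies

$$H_a(x)\ge F(x)+\tfrac\kappa2\|x-a\|-4r'.$$

A grid point $a$ nearest to $x$ has $\|x-a\|\le r'$, and so $H_a(x)\le F(x)+13r'$. It follows that $|f_{j,g}-F|\le13r'\le r$. It also follows that every minimizing $a$ satisfies

$$\|x-a\|\le34r'/\kappa<\kappa r/2 .$$

Consequently, near any point $\bar x$, the function $f_{j,g}$ is the minimum of the fixed finite family $\{H_a:\|a-\bar x\|\le3\kappa r/4\}$. Each $H_a$ is $(4+j\kappa)$-Lipschitz. This proves (a).

If $x$ is within $1$ of $Q$, every $a$ in (10) is within $2r$ of $Q$. Lemma 4(b) and the induction hypothesis then give (b). For a minimizing $a$, (7) yields

$$\operatorname{sl}(f_{j,g},x)\ge\operatorname{sl}(f_{j-1,p(a)},x)-\kappa .$$

Lemma 4(c) and the induction hypothesis now give (c). ∎

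*Proof of Theorem 4.* It suffices to treat $n=2$, since for larger $n$ we can use functions of the first two coordinates. Put

$$s=20\varepsilon/L,\qquad\ell=\ln(\Lambda L/\varepsilon),\qquad J=\lfloor\Lambda/(4\ell)\rfloor .$$

If $C$ is large enough, then $J\ge2$ and $M\ge1$. Moreover,

$$N\ge c'J^{3/2}/s\ge c\,(L/\varepsilon)(\Lambda/\ell)^{3/2}$$

for absolute constants $c',c>0$. We also have $K\le(\Lambda L/\varepsilon)^3$, and hence $2K^J\le e^\Lambda$.

For a list $Q$, take $f_{J,0}$ from Lemma 5 and set

$$f^Q(x)=\frac{L\delta}5\,f_{J,0}(x/\delta).$$

By Lemma 5(a), $f^Q$ is $L$-Lipschitz, and its oscillation is at most $2L\delta K^J\le G$. So $f^Q\in\mathcal F(L,G)$.

Suppose that an algorithm always makes fewer than $N$ calls. Start with $Q$ empty. When the algorithm queries $x$, append $x/\delta$ to $Q$ and answer with the germ of $f^Q$ at $x$. When it returns $\hat x$, append $\hat x/\delta$. By Lemma 5(b), all the answers are correct for the final function $f^Q$.

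The differences $n_Q(K^i)-n_Q(K^{i+1})$, $1\le i\le J$, are nonnegative, and their sum is at most $N\le JM/2$. So $\chi_Q(K^i)=1$ for at least $J/2$ indices $i$. By Lemma 5(c), every $x\in B(\hat x,\delta)$ satisfies

$$\operatorname{sl}(f^Q,x)\ge\frac L5\,(s-2J\kappa)=\frac{Ls}{10}=2\varepsilon .$$

Thus $\hat x$ is not a $(\delta,\varepsilon)$-solution for $f^Q$. This completes the proof. ∎

**Corollary 1.** *Fix $L$, $G$ and $0<\varepsilon\le L/20$. As $\delta\to0$, the deterministic complexity of finding a $(\delta,\varepsilon)$-solution on $\mathcal F(L,G)$ in the plane is $(\ln(1/\delta))^{3/2+o(1)}$. For $n\ge2$, there are no constants $A>0$ and $0<q<1$ for which a deterministic method with a local oracle is within $Aq^k$ of an $\varepsilon$-Dini stationary point after $k$ calls, for all $k$ and all $f\in\mathcal F(L,G)$.*

*Proof.* The first statement combines Theorems 1 and 4. A method as in the second statement would need only $O(\ln(1/\delta))$ calls, contrary to Theorem 4. ∎

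Two questions remain open. For $n\ge3$, our results place the deterministic exponent of $\ln(1/\delta)$ between $3/2$ and $(n+1)/2$ without determining it. Also, the adversary in Theorem 4 is adaptive, so that theorem does not cover randomized algorithms.
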